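# Replicating Agents in Multiagent Planning: ETH-Tight Approximation of ND-POMDPs with a Public Environment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separability has allowed planners for networked distributed POMDPs (ND-POMDPs) to handle more agents, but their worst-case time remains $\exp(2^{\Theta(T)})$ in the horizon $T$. We determine how far this can be lowered when the environment is *public*: all agents observe the state component that they cannot affect, while local states stay private and partially observable. We fix the additive accuracy per step and factor, the factor size, and the numbers of actions, private observations and successors of an environment state. We then compute a near-optimal joint policy for $N$ agents in time $\exp(N\,2^{O(T/\log T)})$, times a polynomial in the model size. On planar networks of bounded degree, $N$ leaves the exponent. No mixing, observability or communication assumption is needed. Under the exponential time hypothesis (ETH), the order $T/\log T$ is optimal, already for two agents and models of size $2^{O(T)}$. The algorithm solves a linear program over occupancy states of replicated agents. Its analysis rests on a new de Finetti theorem for processes that must be imitated online.

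**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence—*Multiagent systems*

**Keywords:** Decentralized POMDPs, ND-POMDPs, occupancy states, approximation, de Finetti theorems

## 1. INTRODUCTION

Decentralized POMDPs model teams whose members act on different information. They are NEXP-hard to solve [4] and to approximate [17], which has directed attention to structured subclasses. In an ND-POMDP [15], agents are coupled only by local rewards and by an environment that none of them can affect. Dibangoye, Amato, Buffet and Charpillet [7] showed that values in this model depend only on marginal occupancy states over small groups of agents. They reported solutions for fifteen agents, at horizons up to seven, and left scalability in the horizon open. Like policy enumeration [15], their method has a worst-case bound that is doubly exponential in $T$.

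What separability can do for the horizon depends on who sees the environment. Without any shared environment, two agents face a sequential version of a *free game*. The sampling argument of Aaronson, Impagliazzo and Moshkovitz [1] then gives constant accuracy in time $\exp(O(T^2))$. Brandão and Harrow [5] reached the corresponding bound for one-round games by linear programming; see also [8]. If the environment is hidden, it can pose the correlated questions of a two-prover game. The PCP theorem [2] and ETH [11] then force time $\exp(2^{\Omega(T)})$.

Between these extremes lies a common situation: everyone sees the weather, the prices or the arriving tasks, but nobody sees the other agents. The free-game arguments fail here. They show each agent a few complete sample histories in advance, and such histories now depend on public events that have not yet occurred. The common-information approach [16] still optimizes over maps from exponentially many private histories to actions. The quasi-polynomial planners of Liu and Zhang [13] need information-sharing and observability conditions. To our knowledge, no bound of the form $\exp(2^{o(T)})$ was known for a public environment, even with two agents.

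This paper settles that case. For fixed accuracy, branching and factor size, the cost of the horizon is
$$\exp\big(2^{\Theta(T/\log T)}\big).$$
The upper bound is unconditional (Theorem 2), and the lower bound assumes ETH (Theorem 3). The main step is an imitation theorem (Theorem 1). An agent that watches $2^{O(T/\log T)}$ simulated replicas of itself, one step at a time, can behave like one more replica.

We build on several known ideas. Relaxation by symmetric non-signalling copies comes from [5]. Conditioning on samples until an entropy stabilizes comes from [3, 5], and Lemma 3 adapts an inequality of Han [9]. Filling a target distribution by repeated attempts resembles greedy rejection sampling [10]. The lower bound uses the round-by-round checking of Lund, Fortnow, Karloff and Nisan [14]. The new difficulty is that actions cannot be withdrawn, so each attempt must resume where the previous one failed.

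## 2. BACKGROUND

This section fixes the model and expresses values in terms of histories.

### 2.1 ND-POMDPs with a Public Environment

An ND-POMDP $\mathcal P$ has states $(s_0,s_1,\dots,s_N)$ with independent initial components. Its dynamics are
$$p_0(s_0,s_0')\prod_{i=1}^N p_i^{a_i,z_i}(s_i,s_0,s_i'),$$
where $a_i$ and $z_i$ are the action and observation of agent $i$. The reward is a sum of $M$ terms $r_u(s_0,s_u,a_u)\in[0,1]$. Each *factor* $u$ is a set of at most $k$ agents, and every agent belongs to some factor. The model is given by rational tables of total length $|\mathcal P|$.

**Definition 1.** *The environment is **public** if each observation has the form $z_i=(s_0,o_i)$, where $s_0$ is the state on which the transition was conditioned. The model has **branching** $b\ge2$ if each agent has at most $b$ actions and $b$ private observations $o_i$, and if the initial law of $s_0$ and every row of $p_0$ have at most $b$ nonzero entries.*

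The numbers of local and environment states are unrestricted.

### 2.2 Histories and Values

Before its $t$-th action, agent $i$ sees a public signal $x_t$ and a private observation $o_{i,t}$. Both are trivial for $t=1$. Write $x=(x_1,\dots,x_T)$, and let $\theta_i$ be the agent's history of private observations and actions. A policy maps $(x_{\le t},\theta_{i,<t},o_{i,t})$ to an action.

The law of $x$ does not depend on the policies. Given $x$, the histories are independent, and $o_{i,t}$ has a law $q_i(\cdot\mid x_{\le t},\theta_{i,<t})$ that does not depend on the policies either. The expected total reward is therefore
$$T\sum_u\mathbb E\,\bar r_u(x,\theta_u),\tag{1}$$
where $\bar r_u\in[0,1]$ is the expected reward per step of factor $u$, given $x$ and its members' histories. Bayes' rule yields all $q_i$ and $\bar r_u$ in time $\mathrm{poly}(|\mathcal P|)\,b^{O(kT)}$. We denote the optimal value by $\upsilon_*$.

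## 3. REPLICATED OCCUPANCY STATES

An occupancy state describes one history per agent. Our relaxation describes $R$ histories per agent, called its *replicas* and numbered $0,\dots,R-1$.

**Definition 2.** *A **replicated occupancy state** assigns to each possible $x$ a distribution $\eta(\cdot\mid x)$ over the histories of all $NR$ replicas, with three properties.*

1. ***Causality.*** *The law of the first $t$ steps of all replicas depends on $x$ only through $x_{\le t}$.*
2. ***Separability.*** *The $t$-th observation of a replica of agent $i$ has law $q_i$, given $x$, its own first $t-1$ steps, and the complete histories of all other replicas.*
3. ***Symmetry.*** *Permuting the replicas of any one agent leaves $\eta$ unchanged.*

*Its value is (1), evaluated on the replicas numbered $0$.*

All three conditions are linear in $\eta$. The best value $\upsilon_R$ thus solves a linear program with $b^{O(NRT)}$ variables and constraints. Independent executions of a deterministic joint policy give a feasible solution, so $\upsilon_R\ge\upsilon_*$.

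It helps to separate an observation from the randomness behind it. Divide $[0,1]$ into intervals whose lengths are the probabilities $q_i$. Give each replica, at each step, a *noise* $\xi_t$ drawn uniformly from the interval of its observation. A real agent can generate its noise in the same way. Each replica also receives independent private coins.

Let $\mathcal E$ consist of $x$ and all noises. Given $\mathcal E$, a history is determined by its actions.

**Lemma 1.** *The noise sequence of a replica is uniform, and independent of $x$ and of all other replicas. Suppose a variable is computed from $x_{\le t}$ and from the coins and first $t$ steps of some replicas. Then its law given $\mathcal E$ depends only on $x_{\le t}$ and the first $t$ noises of those replicas.*

PROOF. By separability, $\xi_t$ is uniform given $x$, the replica's own past, and all other replicas. Hence, for any $t\ge0$, its noises after step $t$ are independent of $x$, its first $t$ steps, and the other replicas. The case $t=0$ is the first claim. Applying this to one replica after another removes all irrelevant noises from the conditioning. Causality then removes $x_{>t}$. □

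## 4. IMITATING A REPLICA

In this section we fix $\eta$ and one agent, with action set $A$. We divide its replicas into two halves, the *library* and the *reserve*. Replica $0$ is in the reserve.

**Definition 3.** *A **rule** selects its $t$-th action using $x_{\le t}$, its own first $t$ noises, its earlier choices, private coins, and the library's coins and first $t$ steps, noises included. The **run** of a replica is the execution of the rule on that replica's noise. A variable is **external** if it is a finite-valued function of $x$, the library, the other agents' replicas and independent coins. Its **size** is the natural logarithm of its number of values.*

A run never reads the actions of its own replica. We seek a rule whose run resembles those actions, jointly with any small external variable. We build it from successive attempts. Each attempt succeeds with probability at least of order $T^{-1/10}$, and on failure hands over to one that reads fewer replicas.

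### 4.1 Entropy Estimates

**Throughout Section 4, all entropies, mutual informations and conditional expectations are also conditioned on $\mathcal E$.** Asymptotic notation refers to $T\to\infty$ with $b$ and the accuracy fixed, uniformly in everything else.

For a random vector $v$, write $\|v\|=\mathbb E\sum_\theta|v(\theta)|$ and $v^F=\mathbb E[v\mid F]$. For $v\ge0$ and a variable $G$ that determines $F$, put
$$\mathrm{Ent}(v\mid F)=-\mathbb E\sum v^F\ln v^F,$$
$$D(v;G\mid F)=\mathrm{Ent}(v\mid F)-\mathrm{Ent}(v\mid G)=\mathbb E\sum v^G\ln\frac{v^G}{v^F}\ge0 .$$
We use the log-sum inequality and three other standard facts [6].

- **Pinsker's inequality.** If $\|v\|\le1$, then $\|v^G-v^F\|\le\sqrt{2D(v;G\mid F)}$.
- **Data processing.** If $v$ is a function of $\omega$ and is always zero or a unit coordinate vector, then $D(v;G\mid F)\le I(\omega;G\mid F)$.
- **Continuity.** For vectors with at most $b^T$ entries, all in $[0,2]$, a change of norm $O(T^{-4})$ changes $\mathbb E\sum v\ln v$ by $O(T^{-3})$.

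At any point in the construction, some library replicas have been *used*. A *record* attaches a finite-valued sequence $\omega=(\omega_1,\dots,\omega_T)$ to every unused replica. Each $\omega_t$ is computed, in the same way for all of them, from $x_{\le t}$ and the coins and first $t$ steps of that replica and the used ones.

Records of unused replicas are exchangeable. Records of reserve replicas remain exchangeable jointly with any external variable. These permutations also move the noises, which preserves the information in $\mathcal E$. Below, $\omega^0$ is the record of replica $0$, and $\omega^{1:m}$ denotes $m$ other reserve records. Theorem 1 will supply enough replicas.

**Lemma 2.** *Let $F$ and $V$ be external, with $V$ of size at most $\ell$. For any record, or any fixed-length prefix of a record,*
$$I(\omega^0;V\mid F)\le I(\omega^0;\omega^{1:m}\mid F)+\ell/m .$$

PROOF. The chain rule and exchangeability give
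$$\sum_{j=0}^m I(\omega^0;V\mid F,\omega^{1:j})=I(\omega^{0:m};V\mid F)\le\ell.$$
Choose $j$ whose term is at most $\ell/m$. Then $I(\omega^0;V\mid F)\le I(\omega^0;\omega^{1:j}\mid F)+\ell/m$. □

Let $g(n)=H(\omega^{1:n})/n$ be the entropy per replica. The next lemma bounds how much the library reveals about a replica's past only after the fact.

**Lemma 3.** *Let $F_t$ consist of the first $t$ entries of $n$ unused library records and of an external sequence of total size at most $n$. Then*
$$\sum_{t=1}^T I(\omega^0_{<t};F_t\mid F_{t-1})\le2\big(g(n)-g(4n)\big)+1 .$$

PROOF. By the chain rule, the left side equals
$$\sum_tH(\omega^0_t\mid\omega^0_{<t},F_t)-H(\omega^0\mid F_T).$$
Put $e(j)=H(\omega^0\mid\omega^{1:j})$. This sequence is nonincreasing, and so is $g(n)=\frac1n\sum_{j<n}e(j)$. Expanding a joint entropy by time gives
$$(n+1)g(n+1)=\sum_tH(\omega_t^{0:n}\mid\omega_{<t}^{0:n})\ge(n+1)\sum_tH(\omega^0_t\mid\omega^0_{<t},\omega^{1:n}_{\le t}).$$
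Hence $\sum_tH(\omega^0_t\mid\omega^0_{<t},F_t)\le g(n)$.

Next apply Lemma 2 with $m=n$, with $F$ the $n$ library records, and with $V$ the external sequence. It gives $H(\omega^0\mid F_T)\ge e(2n)-1$. Finally,
$$e(2n)\ge\frac1{2n}\sum_{j=2n}^{4n-1}e(j)=2g(4n)-g(2n)\ge2g(4n)-g(n).\qquad\square$$

One fourfold increase in $n$ thus pays for all $T$ steps together. This is the source of the saving in the horizon.

### 4.2 Partial Rules

A *partial rule* may stop before any step. We describe replica $0$ and its run by three indicator vectors.

- $h_t\in\{0,1\}^{A^t}$ indicates the replica's first $t$ actions.
- $Y_t\in\{0,1\}^{A^t}$ indicates the run's first $t$ actions. It is zero if the run stops before making them.
- $K_t\in\{0,1\}^{A^{t-1}}$ indicates the run's actions if it stops just before step $t$. It is zero otherwise.

Write $\partial v(\theta)=\sum_av(\theta a)$. Then $h_0=Y_0=1$, $\partial h_t=h_{t-1}$ and $\partial Y_t=Y_{t-1}-K_t$.

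**Definition 4.** *A **stage** is a partial rule that reads only used library replicas, together with a record of binary flags $f_1,\dots,f_T$. Put $Z_t=f_th_t$ and $Z_0=0$. The stage is **$(\ell,\delta)$-accurate** if*
$$\|(Z_t+Y_t-h_t)^V\|\le\delta$$
*for every $t$ and every external $V$ of size at most $\ell$.*

The flags mark the part of the replica's behavior that the rule does not yet reproduce. Accuracy implies that this part is almost a flow whose sources are the stopped runs:
$$\|(\partial Z_t-Z_{t-1}-K_t)^V\|\le2\delta .\tag{2}$$

We attach two records to a stage. The *short record* $\omega$ lists actions and flags, and $g$ refers to it from now on. The *long record* $\hat\omega$ also lists the run's actions, with a special symbol once the run has stopped.

We also need the entropy lost by merging sources into the flow:
$$J_t(V)=\mathrm{Ent}(Z_{t-1}\mid V)+\mathrm{Ent}(K_t\mid V)-\mathrm{Ent}(Z_{t-1}+K_t\mid V).$$
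The function $(p,q)\mapsto(p+q)\ln(p+q)-p\ln p-q\ln q$ is nonnegative, concave and homogeneous. So $J_t(V)\ge0$, and refining $V$ cannot increase it. For $p,q\le1$, this function is at most $q\ln(2e/q)$. Since $\sum_t\|K_t\|\le1$, Jensen's inequality gives $\sum_tJ_t(V)\le\ln(2eT)$. Therefore
$$\psi(\ell)=\inf\Big\{\sum_tJ_t(V):V\text{ external of size at most }\ell\Big\}$$
is nonincreasing, with values in $[0,\ln(2eT)]$.

### 4.3 One More Attempt

**Lemma 4.** *Fix $\varepsilon\in(0,1)$ and let $T$ be large. Consider an $(nT^2,\delta)$-accurate stage with $n\ge T^{30}$ and $\delta\le T^{-4}$, whose run stops with probability at least $\varepsilon$. Put*
$$\Gamma=2\big(g(n)-g(4n)\big)+\psi(n/T^{30})-\psi(nT^2)+2 .$$
*Using at most $2n$ further library replicas, one can form a stage with these properties:*

- *(a) It is $(n/T^{30},\delta+T^{-5})$-accurate.*
- *(b) Its stopping probability is smaller by at least $\frac\varepsilon2e^{-2(\Gamma+2)/\varepsilon}-2T^{-3}$.*
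- *(c) Its expected number of flag changes is larger by at most $O(\sqrt{T\Gamma})$.*

PROOF. *Step 1: the replicas to be read.* Let $m=\lceil n/T^{18}\rceil$. For $0\le j\le T^{15}$, let $F_t^{(j)}$ contain the first $t$ entries of the short records of $n$ new library replicas and of the long records of $jm$ more.

Each $H(\hat\omega^0_{\le t}\mid F^{(j)}_t)$ is nonincreasing in $j$, and their sum over $t$ is $O(T^2)$. So for some $j<T^{15}$, each of them drops by at most $T^{-12}$ from $j$ to $j+1$. Fix this $j$, and put $F_t=F_t^{(j)}$ and $G=F_T$. The long records in $G$ have total size at most $n$, and $G$ has size at most $nT^2$. In particular, (2) holds for $G$ and every $F_t$.

Let $V$ be external of size at most $n/T^{30}$. Exchangeability and Lemma 2 give $I(\hat\omega^0_{\le t};V\mid F_t)\le2T^{-12}$. By Pinsker's inequality,
$$\|v^{F_t,V}-v^{F_t}\|\le4T^{-6}\tag{3}$$
whenever $v$ is a function of $(\mathcal E,F_t,\hat\omega^0_{\le t})$ with $\sum|v|\le2$.

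*Step 2: the new stage.* Set $y_0=0$. For $\theta\in A^{t-1}$, define recursively
$$w_t=(y_{t-1}+K_t)^{F_t},\qquad z_t=(\partial Z_t)^{F_t},\qquad\sigma_t(a\mid\theta)=\frac{Z_t^{F_t}(\theta a)}{z_t(\theta)},$$
$$\rho_t=\min(1,z_t/w_t),\qquad\varphi_t=\min(1,w_t/z_t),$$
$$y_t(\theta a)=(y_{t-1}+K_t)(\theta)\,\rho_t(\theta)\,\sigma_t(a\mid\theta).$$
Where $w_t=0$, take $\rho_t=1$. Where $z_t=0$, take $\varphi_t=0$ and $\sigma_t$ uniform.

The new rule follows the old one until it would stop. At that step and each later step $t$, it continues with probability $\rho_t$ and draws its action from $\sigma_t$. Otherwise it stops. Averaged over these new coins, its indicator vector is $Y_t+y_t$.

For the new flags, draw one uniform $U\in[0,1]$ per replica. Replace $f_t$ by $f_t\mathbf 1\{U>\varphi_t\}$, where $\varphi_t$ is evaluated at the replica's first $t-1$ actions.

By Lemma 1, the coefficients depend only on $x_{\le t}$, $F_t$, and the first $t$ noises of replica $0$ and the library replicas used so far. We have therefore defined a partial rule and a record. For another unused replica, we substitute its noise for that of replica $0$.

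By construction,
$$y_t^{F_t}=\min(w_t,z_t)\,\sigma_t=\varphi_tZ_t^{F_t}.\tag{4}$$
After averaging over the new coins, the vector $Z_t+Y_t-h_t$ changes by $v=y_t-\varphi_tZ_t$. Equation (4) says that $v^{F_t}=0$. So (3) gives $\|v^V\|\le4T^{-6}$, which proves (a).

*Step 3: an entropy budget.* Define
$$\Phi=\sum_tD(Z_{t-1};F_t\mid F_{t-1}),\qquad\Phi'=\sum_tD(K_t;G\mid F_t),$$
$$\Lambda=\sum_t\big[D(Z_t;G\mid F_t)-D(\partial Z_t;G\mid F_t)\big].$$
All three are nonnegative, the last by the log-sum inequality. Data processing and Lemma 3 give $\Phi\le2(g(n)-g(4n))+1$.

Since $Z_0=0$ and $F_T=G$,
$$\sum_tD(Z_t;G\mid F_t)=\Phi+\sum_tD(Z_{t-1};G\mid F_t).$$
By (2) and continuity, replacing $\partial Z_t$ by $Z_{t-1}+K_t$ changes $\Lambda$ by $o(1)$. Consequently
$$\Lambda+\Phi'=\Phi+\sum_t\big[J_t(F_t)-J_t(G)\big]+o(1).$$
We have $\sum_tJ_t(G)\ge\psi(nT^2)$. For every $V$ as in Step 1, inequality (3) and continuity give
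$$\sum_tJ_t(F_t)\le\sum_tJ_t(F_t,V)+o(1)\le\sum_tJ_t(V)+o(1).$$
Taking the infimum over $V$, we obtain
$$\max(\Phi,\Phi',\Lambda)\le\Gamma .\tag{5}$$

*Step 4: the probability of finishing.* Write $(\partial Z_t-Z_{t-1}-K_t)^G=\Delta_t^+-\Delta_t^-$ in positive and negative parts. Let $\tilde y$ follow the recursion of $y$, with $K_t$ replaced by $K_t^G+\Delta_t^+$. The vector $y^G$ follows the same recursion with sources $K_t^G$. Thus (2) gives
$$\|\tilde y_T\|\le\|y_T\|+2T^{-3}.$$
By induction, $\tilde y_t>0$ almost surely wherever $Z_t^G>0$. Consider the potential
$$\Psi_t=\mathbb E\sum Z_t^G\ln(Z_t^G/\tilde y_t),\qquad\Psi_0=0 .$$

Put $\alpha=Z_{t-1}^G+K_t^G+\Delta_t^+$ and $\beta=\tilde y_{t-1}+K_t^G+\Delta_t^+$. The same source has been added to both vectors, so the log-sum inequality gives $\mathbb E\sum\alpha\ln(\alpha/\beta)\le\Psi_{t-1}$. Also $\partial Z_t^G=\alpha-\Delta_t^-$ with $0\le\Delta_t^-\le\alpha$. Therefore, entry by entry,
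$$\partial Z_t^G\ln\frac{\partial Z_t^G}\beta\le(\alpha-\Delta_t^-)\ln\frac\alpha\beta\le\alpha\ln\frac\alpha\beta+\Delta_t^-\ln\frac\beta{\Delta_t^-}.$$
Since $\|\Delta_t^-\|\le2T^{-4}$ and $\|\beta\|\le2$, the log-sum inequality bounds the expected sum of the last term by $O(T^{-4}\ln T)$.

Now $\tilde y_t=\beta\rho_t\sigma_t$, with $\sigma_t=Z_t^{F_t}/(\partial Z_t)^{F_t}$. Hence
$$\Psi_t\le\Psi_{t-1}+D(Z_t;G\mid F_t)-D(\partial Z_t;G\mid F_t)+\mathbb E\sum z_t\ln\frac1{\rho_t}+O(T^{-4}\ln T).$$
We have $z_t\ln(1/\rho_t)\le w_t(1-\rho_t)$. The expected sum of the right side is the probability that the new rule stops just before step $t$. These probabilities total at most $1$, so (5) gives $\Psi_T\le\Gamma+2$.

On the other hand, accuracy gives $\nu:=\|Z_T\|\ge\varepsilon-\delta\ge\varepsilon/2$. The log-sum inequality gives $\Psi_T\ge\nu\ln(\nu/\|\tilde y_T\|)$. Therefore $\|\tilde y_T\|\ge\nu e^{-(\Gamma+2)/\nu}$. The stopping probability decreases by exactly $\|y_T\|$, which proves (b).

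*Step 5: flag changes.* An additional change at step $t\ge2$ requires that $f_{t-1}=1$ and that $U$ lie between $\varphi_{t-1}$ and $\varphi_t$. Put
$$z'=Z_{t-1}^{F_t},\quad z''=Z_{t-1}^{F_{t-1}},\quad y'=y_{t-1}^{F_t},\quad y''=y_{t-1}^{F_{t-1}}.$$
The probability of such a change is at most $\|z'(\varphi_t-\varphi_{t-1})\|$.

By (4), $z''\varphi_{t-1}=y''=\min(y'',z'')$. Also $z_t\varphi_t=\min(y'+K_t^{F_t},z_t)$, and (2) gives $\|z_t-z'\|\le\|K_t\|+2\delta$. The triangle inequality yields
$$\|z'(\varphi_t-\varphi_{t-1})\|=O\big(\|K_t\|+\delta+\|z'-z''\|+\|y'-y''\|\big).$$
The first two terms sum over $t$ to $O(1)$. By Pinsker's inequality and Cauchy–Schwarz, the third sums to at most $\sqrt{2T\Phi}$.

For the fourth, $y_{t-1}$ is the image of $(K_\tau)_{\tau<t}$ under a substochastic linear map determined by $\mathcal E$ and $F_{t-1}$. The concatenated vector $(K_\tau)_{\tau<t}$ has mass at most $1$. Hence
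$$\|y'-y''\|^2\le2\sum_{\tau<t}D(K_\tau;F_t\mid F_{t-1}).$$
The right side sums over $t$ to $2\Phi'$, so the fourth term sums to at most $\sqrt{2T\Phi'}$. With (5), this proves (c). □

Part (c) is what permits iteration. Flags that rarely change carry little entropy, so all attempts can draw on one budget: the entropy of the actions.

### 4.4 The Imitation Theorem

**Theorem 1.** *For every $b\ge2$ and $\varepsilon\in(0,1)$, there are constants $C$ and $T_0$ such that the following holds for $T\ge T_0$, $\ell\ge1$ and $R\ge\ell\,2^{CT/\log T}$. In every replicated occupancy state with branching $b$ and $R$ replicas, each agent has a rule such that, for every external $V$ of size at most $\ell$, the laws of*
$$(\mathcal E,V,\text{run of replica }0)\quad\text{and}\quad(\mathcal E,V,\text{actions of replica }0)$$
*are within total variation distance $2\varepsilon$.*

PROOF. Put
$$c=T\ln b,\quad B=\lceil T^{1/5}\rceil,\quad L=\Big\lceil\frac{100\,c}{\varepsilon B\ln T}\Big\rceil,\quad\lambda=\lceil\log_4T^{32}\rceil .$$
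Take $B$ intervals of $L$ consecutive integers, separated by gaps of length $\lambda$, with the lowest starting at $\lceil\log_4(\ell T^{30})\rceil$. We use only values $n=4^j$ with $j$ in these intervals. The largest satisfies $n_{\max}\le\ell\,2^{O(T/\log T)}$. For suitable $C$, the library and the reserve each contain more than $4Bn_{\max}$ replicas.

Let $g_0$ be the entropy per replica of the actions alone. It is nonincreasing, with values in $[0,c]$. Call an interval *good* if the sum of $g_0(4^j)-g_0(4^{j+1})$ over it is at most $2c/B$. At least $B/2$ intervals are good.

Start with the rule that stops immediately and with all flags equal to $1$. This stage is exactly accurate for every size. Visit the good intervals from highest to lowest. As long as the stopping probability is at least $\varepsilon$, apply Lemma 4 once in each. We claim that $n$ can always be chosen so that
$$\Gamma\le\frac\varepsilon{20}\ln T+2 .\tag{6}$$

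Suppose (6) held in all earlier attempts. By part (c), the expected number of flag changes is $O(B\sqrt{T\ln T})$. Encoding the flags by their change times bounds their entropy by $O(T^{0.7}\ln^{1.5}T)$. Hence, for every $n$,
$$g_0(n)\le g(n)\le g_0(n)+O(T^{0.7}\ln^{1.5}T).$$
The ranges $[4^j/T^{30},4^jT^2]$ cover each point $O(\ln T)$ times. So the differences of $\psi$ in $\Gamma$ sum over $j$ to $O(\ln^2T)$. As $c/B=\Theta(T^{0.8})$, the average of $\Gamma$ over a good interval is at most $5c/(BL)+2$. This proves (6).

The gaps ensure that each new value $n'$ satisfies $n'T^2\le n/T^{30}$, where $n$ is the previous one. The accumulated error is at most $BT^{-5}\le T^{-4}$. The hypotheses of Lemma 4 thus remain valid, and every stage is $(\ell,T^{-4})$-accurate.

By part (b) and (6), each attempt lowers the stopping probability by $\Omega(T^{-1/10})$. For large $T$, this cannot happen $B/2$ times. We therefore reach a stage that stops with probability below $\varepsilon$.

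Complete its rule arbitrarily, and let $\hat Y$ indicate the completed run. Because $Z_T\ge0$,
$$\hat Y-h_T\le(\hat Y-Y_T)+(Z_T+Y_T-h_T).$$
The total variation distance is the norm of the positive part of $(\hat Y-h_T)^V$. It is at most $\varepsilon+T^{-4}$. □

## 5. THE PLANNING ALGORITHM

The algorithm does not need to construct the rules of Theorem 1. Their existence guarantees that a single sweep of best responses loses little.

**Algorithm 1: Planning with replicated occupancy states.**

1. Solve the linear program of Definition 2.
2. For $i=1,\dots,N$, replace replica $0$ of agent $i$ by a real agent. It plays a best response, seeing the public signals, its own history, and its library's histories so far.
3. Replace the random libraries by the best deterministic causal functions of the public signals.

**Theorem 2.** *Fix $b$, $k$ and $\varepsilon>0$. Consider ND-POMDPs with a public environment, branching $b$, and factors of size at most $k$. A deterministic joint policy of value at least $\upsilon_*-\varepsilon MT$ can be computed deterministically in time*
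$$\mathrm{poly}(|\mathcal P|)\cdot\exp\big(N\,2^{O(T/\log T)}\big).$$

PROOF. We may assume $\varepsilon<1$. Apply Theorem 1 with accuracy $\varepsilon/(2k)$ and $\ell=\lceil kT\ln b\rceil$, so that $R=2^{O(T/\log T)}$. If $T<T_0$, enumerate the $2^{O(N)}$ joint policies. Otherwise run Algorithm 1.

Let $\upsilon^{(i)}$ be the value after $i$ replacements, so $\upsilon^{(0)}=\upsilon_R$. By Lemma 1, we may realize each real agent on the noise of the replica it replaces.

Consider a factor containing agent $i$. Let $V$ list the action sequences of its other members, whether real or replicas. For agent $i$, this variable is external and has size at most $\ell$. The quantity $\bar r_u\in[0,1]$ is a function of $\mathcal E$, $V$ and agent $i$'s actions. The rule of Theorem 1 therefore loses at most $\varepsilon T/k$ on this factor. Factors without agent $i$ are unchanged.

That rule is an admissible randomized response, since the agent can privately generate the required noises and coins from the histories it sees. A best response does at least as well. Summing over agents gives
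$$\upsilon^{(N)}\ge\upsilon_R-\varepsilon MT\ge\upsilon_*-\varepsilon MT.$$

By causality, step $t$ of all libraries can be drawn from a law depending only on $x_{\le t}$ and their earlier steps. Regard these draws as moves of an additional player who sees the public signals. With the real agents' responses fixed, this player has an optimal deterministic strategy, of value at least $\upsilon^{(N)}$. Every agent can evaluate that strategy from the public signals. The result is an ordinary decentralized joint policy.

Each optimization in steps 2 and 3 has one decision maker with perfect recall. Backward induction solves it on a tree of size $b^{O(NRT)}$. The linear program has the same order of size, and its coefficients have length $\mathrm{poly}(|\mathcal P|,T)$. This gives the stated time. □

Algorithm 1 also certifies its result, because $\upsilon_R$ bounds the optimum from above. Locality of interaction can further remove $N$ from the exponent. Call two agents *adjacent* if they share a factor.

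**Corollary 1.** *In Theorem 2, suppose also that the adjacency graph is planar and that each agent belongs to a bounded number of factors. Then time $\mathrm{poly}(|\mathcal P|)\exp(2^{O(T/\log T)})$ suffices for any number of agents.*

PROOF. For any $\gamma>0$, one can find in polynomial time at most $\gamma N$ vertices of a planar graph whose removal leaves components of size $O(\gamma^{-2})$ [12]. Discard the factors containing those agents, and let those agents act arbitrarily. Since $N\le kM$, a small constant $\gamma$ discards at most $\varepsilon M/2$ factors. Apply Theorem 2 to each component with accuracy $\varepsilon/2$. □

## 6. A MATCHING LOWER BOUND

We now show that the order $T/\log T$ is inherent in the problem. ETH asserts that 3SAT on $n$ variables cannot be solved in time $2^{o(n)}$ [11]. We use the PCP theorem in the following form [2]. For some constant $\kappa>0$, a polynomial-time map sends satisfiable 3CNF formulas to satisfiable ones. It sends unsatisfiable formulas to 3CNF formulas in which every assignment violates at least a $\kappa$ fraction of the clauses.

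**Theorem 3.** *Assume ETH. There are constants $\varepsilon,\gamma>0$ such that no deterministic algorithm approximates $\upsilon_*$ within $\varepsilon T$ in time $\mathrm{poly}(|\mathcal P|)\exp(2^{\gamma T/\log T})$. This holds for two agents, one factor, a public environment, branching $2$, and $|\mathcal P|\le2^{O(T)}$.*

PROOF. Apply the PCP theorem to a formula on $n$ variables. Duplicate some clauses to make their number a power of two, which at worst halves $\kappa$. Index the variables by $j\in\{0,1\}^d$, with $d=\Theta(\log n)$. Let $\mathbb F$ be a field of characteristic two with $2d\le|\mathbb F|<4d$. Consider this game.

1. Agent 1 privately observes a uniform clause and selects one of its literals. Let $j$ be its variable, and let $c_0\in\{0,1\}$ be the value that makes the literal true.
2. For $r=1,\dots,d$, agent 1 chooses $\beta_r\in\mathbb F$. The environment then publishes a uniform $\chi_r\in\mathbb F$. Put $c_r=c_{r-1}+\beta_r(\chi_r-j_r)$.
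3. Agent 2 chooses an element of $\mathbb F$. The team wins if it equals $c_d$.

Encode all moves one bit at a time, and count an invalid selection as a loss. The environment state stores a clock and the public bits. Each local state stores its agent's private history. Spend the first half of the horizon on the game, and pay $1$ at every step of the second half if the team has won. We obtain a model of the required form, with $T=\Theta(d\log d)$ and size $2^{O(T)}$.

Suppose the formula is satisfiable. Let $P$ be the multilinear polynomial over $\mathbb F$ that agrees with a satisfying assignment on $\{0,1\}^d$. Agent 1 selects a true literal. Because $P$ is affine in each variable, it can choose $\beta_r$, before seeing $\chi_r$, so that
$$c_r=P(\chi_1,\dots,\chi_r,j_{r+1},\dots,j_d).$$
Agent 2 answers $P(\chi_1,\dots,\chi_d)$. Thus $\upsilon_*=T/2$.

Suppose the formula is unsatisfiable, and fix a deterministic policy for agent 2. Let $p(j,c)$ be agent 1's best winning probability from variable $j$ and initial value $c$. Run optimal strategies for $c=0$ and $c=1$ on the same public elements. If their values differ before a round, they coincide afterwards for at most one choice of $\chi_r$. So both win with probability at most $d/|\mathbb F|\le1/2$, and
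$$p(j,0)+p(j,1)\le3/2.$$

Assign each variable the value with the larger winning probability. The other value then wins with probability at most $3/4$. This assignment violates at least a $\kappa/2$ fraction of the clauses, and on those clauses the team wins with probability at most $3/4$. Hence $\upsilon_*\le(1-\kappa/8)T/2$.

Accuracy $\varepsilon=\kappa/40$ distinguishes the two cases. The model has size $n^{O(\log\log n)}$, and $T/\log T=O(\log n)$. For small $\gamma$, the supposed algorithm would solve 3SAT in time $2^{O(\sqrt n)}$. □

The environment must be public for Theorem 2 to hold. A hidden environment can show a random clause to one agent and one of its variables to the other, in $T=O(\log n)$ steps. This is the standard clause–variable game [1], and under ETH it requires time $\exp(2^{\Omega(T)})$.

Our two bounds also give an unusual complexity for games whose history trees are written out in full.

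**Corollary 2.** *Consider two-agent instances with a public environment, fixed branching and one factor, padded to input length $n\ge2^T$. For fixed $\varepsilon$, approximation within $\varepsilon T$ takes time $\exp(n^{O(1/\log\log n)})$. Under ETH, and for small enough $\varepsilon$, it requires time $\exp(n^{\Omega(1/\log\log n)})$. It is then neither solvable in quasi-polynomial time nor NP-hard under polynomial-time reductions.*

PROOF. Use $T\le\log_2n$ in Theorem 2, and $n=2^{\Theta(T)}$ in Theorem 3. NP-hardness, combined with the upper bound, would give a subexponential algorithm for 3SAT. □

## 7. CONCLUSION

With a public environment, separability lowers the cost of the horizon from $\exp(2^{\Theta(T)})$ to $\exp(2^{O(T/\log T)})$, for fixed accuracy, branching and factor size. Under ETH, the order of the top exponent cannot be improved. The gain comes from occupancy states over replicated agents, which real agents can imitate online.

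The result is asymptotic, and its constants are too large for direct use. It does not cover exact planning or sensor networks whose targets are hidden. The lower bound uses state spaces that grow exponentially with the horizon, so faster algorithms may exist for small ones. Since $\upsilon_R$ is a valid upper bound for every $R$, it would also be useful to learn whether a few replicas already improve heuristic search.

## 8. REFERENCES

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014. arXiv:1401.6848.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[3] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

[4] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.*, 27(4), 2002.

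[5] F. G. S. L. Brandão and A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. In *STOC*, 2013.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[7] J. S. Dibangoye, C. Amato, O. Buffet, and F. Charpillet. Exploiting separability in multiagent planning with continuous-state MDPs. In *AAMAS*, 2014.

[8] N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.

[9] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36(2), 1978.

[10] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 56(1), 2010.

[11] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 62(2), 2001.

[12] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9(3), 1980.

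[13] X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

[14] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39(4), 1992.

[15] R. Nair, P. Varakantham, M. Tambe, and M. Yokoo. Networked distributed POMDPs: A synthesis of distributed constraint optimization and POMDPs. In *AAAI*, 2005.

[16] A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Trans. Autom. Control*, 58(7), 2013.

[17] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein. The complexity of multiagent systems: The price of silence. In *AAMAS*, 2003.
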